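\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lrarr}{\leftrightarrow}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\sib}{sib}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[lem]{Definition}
\newtheorem{rmk}[lem]{Remark}
\newtheorem{exm}[lem]{Example}

\title{An Elementary Proof of the Latent-Free Equivalence Theorem for mDAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an elementary proof, valid for each fixed finite state-space, of
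Evans' theorem that the marginal model of a directed acyclic graph (DAG) is
defined by equations alone precisely when it is the model of a DAG without
latent variables.
\end{abstract}

\section{Introduction}

When some variables in a directed acyclic graph (DAG) are hidden, and nothing
is assumed about their state-spaces, the possible distributions of the
remaining variables form the \emph{marginal model}.  Such models are indexed
by the mDAGs of \citet{evans16}, and we write $\M(\G)$ for the model of an
mDAG $\G$.  If the observed variables have finitely many states, then $\M(\G)$
is described by polynomial equations and inequalities in the joint
probabilities.

For a DAG without hidden variables, the equations are enough.  Confirming a
conjecture of Wolfe, \citet{evans23} showed that no other marginal model has
this property.  His result is the equivalence of (i) and (ii) below.  We
include the formally weaker condition (iii) in order to cover equality
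constraints, such as nested Markov constraints, that involve ratios of
probabilities.

\begin{thm} \label{thm:main}
Let $\G$ be an mDAG with vertices $V$, and fix a finite state-space for each
variable $X_v$, $v \in V$.  The following are equivalent.
\begin{enumerate}
\item[(i)] $\M(\G) = \M(\mathcal{H})$ for some DAG $\mathcal{H}$ on $V$.
\item[(ii)] There is a finite system of polynomial equations such that a
distribution lies in $\M(\G)$ if and only if it solves the system.
\item[(iii)] There is a finite system of polynomial equations such that a
strictly positive distribution lies in $\M(\G)$ if and only if it solves the
system.
\end{enumerate}
\end{thm}

A DAG model is given by finitely many conditional independences, which are
polynomial equations, so (i) implies (ii).  Clearly (ii) implies (iii).  Our
task is to deduce (i) from (iii).

The only earlier proof we know is that of \citet{evans23}; later work
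\citep{khanna23, ansanelli25} uses the theorem as a tool.  That proof relies
on the nested Markov model \citep{richardson23} and its algebraic completeness
\citep{evans18}, on maximal and partial ancestral graphs \citep{richardson02,
zhang06}, and on a case analysis of collider paths and discriminating paths.
We need none of this, because we never determine what the equations are.
Whatever they are, they continue to hold when the conditional probabilities in
the model are allowed to be negative.  Under (iii), any strictly positive
distribution built from such negative probabilities must therefore lie in the
model.  We use this observation three times: twice to find a suitable vertex,
and once to replace the bidirected edges at that vertex by directed ones.  The
only result we import is that $\M(\G)$ is closed, which is a consequence of
Carath\'eodory's theorem.

Several of the ingredients are borrowed.  Our two test distributions, a parity
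distribution and the box of \citet{popescu94}, both appear in \citet{evans23}.
Hidden variable models with negative probabilities were studied by
\citet{abramsky11} and \citet{alsafi13}, and \citet{becsi26} consider them for
general DAGs and compare them with the nested model.  Removing latent
variables by a sequence of graphical moves is the strategy behind the
sufficient condition of \citet{henson14}.  Other sources are noted where they
are used.

Section \ref{sec:basic} fixes notation, and Section \ref{sec:signed}
introduces negative probabilities.  The theorem is proved in Section
\ref{sec:main}, and Section \ref{sec:states} comments on the role of the
state-space.

\section{Basic concepts for mDAGs} \label{sec:basic}

\begin{dfn}
An \emph{mDAG} $\G$ consists of a DAG on a finite set $V$ and a family of
subsets of $V$, called \emph{faces}, that contains the singletons and is
closed under taking non-empty subsets.  Distinct vertices $u,v$ are
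\emph{siblings}, written $u \lrarr v$, if $\{u,v\}$ is a face.  The connected
components formed by these \emph{bidirected edges} are the \emph{districts}.
\end{dfn}

We write $\pa(v)$ and $\sib(v)$ for the parents and siblings of $v$, and
$\pa(A) = \bigcup_{v \in A} \pa(v)$; this set may meet $A$.  Two vertices are
\emph{adjacent} if an edge of either kind joins them, and $N(v)$ consists of
$v$ and the vertices adjacent to it.  The \emph{induced subgraph} $\G[S]$ has
vertex set $S$, and keeps the directed edges and faces that lie within $S$.

\subsection{Marginal models}

Let $X_v$ take values in a finite set $\X_v$ of size $n_v$.  Take independent
latent variables $U_B$, one for each face $B$, and put
$U_{(v)} = (U_B : v \in B)$.  For each $v$ take a \emph{kernel}
$k_v(x_v \mid x_{\pa(v)}, U_{(v)})$, that is, a non-negative function that
sums to one over $x_v$.

\begin{dfn}
The \emph{marginal model} $\M(\G)$ is the set of distributions that have a
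\emph{representation}
\begin{equation} \label{eqn:rep}
p(x) = \E \prod_{v \in V} k_v(x_v \mid x_{\pa(v)}, U_{(v)}),
\end{equation}
where the expectation is over the latent variables.
\end{dfn}

It is customary to attach latent variables only to the maximal faces.  This
gives the same model, since $U_B$ can be absorbed into the variable of any
face containing $B$.  The randomness in $k_v$ can likewise be absorbed into
any face containing $v$, making $X_v$ a function of $X_{\pa(v)}$ and
$U_{(v)}$.

By Proposition 1 of \citet{rosset18}, with $x_{\pa(v)}$ as the input of party
$v$, every $p \in \M(\G)$ has a representation in which each latent variable
takes at most $L$ values, where $L$ is finite and depends only on $\G$ and the
$n_v$.  So we take all latent variables to be finite.  It also follows that
$\M(\G)$ is a continuous image of a compact set, and hence is \emph{closed}.

Given a representation and $A \subseteq V$, define
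$q_A(x) = \E \prod_{v \in A} k_v$, which depends only on $x_{A \cup \pa(A)}$.
A district $D$ shares no latent variable with its complement, so we have the
factorization of \citet{tian02}:
\begin{equation} \label{eqn:fact}
p = q_D \, q_{V \setminus D}.
\end{equation}

\begin{rmk} \label{rmk:restrict}
Suppose $p \in \M(\G)$ is supported on a product of subsets
$\X'_v \subseteq \X_v$.  Then $p$ is also in the model with state-spaces
$\X'_v$, because redefining each $X_v$ when it falls outside $\X'_v$ changes
nothing almost surely.  A vertex with only one state has kernel $1$ and can be
deleted.  In particular, if $X_{V \setminus S}$ is constant under $p$, then
the distribution of $X_S$ is in $\M(\G[S])$.
\end{rmk}

\section{Signed representations} \label{sec:signed}

\begin{dfn}
A \emph{signed representation} is an expression of the form (\ref{eqn:rep}) in
which the kernels still sum to one, but may take negative values.  We call
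$\G$ \emph{tight}, for the given state-spaces, if every strictly positive
distribution with a signed representation belongs to $\M(\G)$.
\end{dfn}

The latent variables remain ordinary finite random variables, so
(\ref{eqn:fact}) still holds.  Any function with a signed representation sums
to one, as we see by summing over the $x_v$ in reverse topological order.

\begin{lem} \label{lem:tight}
If condition (iii) of Theorem \ref{thm:main} holds, then $\G$ is tight.
\end{lem}

\begin{proof}
Let $p > 0$ have signed kernels $k_v$, and let $p_t$ be given by the kernels
$(1-t)/n_v + t k_v$.  For $t$ near $0$ these are positive, so $p_t$ is a
strictly positive member of $\M(\G)$.  If $f = 0$ is one of the equations in
(iii), then $f(p_t)$ is a polynomial in $t$ that vanishes on an interval, and
hence also at $t = 1$.  Thus $p = p_1$ solves the system.
\end{proof}

For a district $D$, let $\G^D$ be obtained from $\G$ by deleting all directed
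edges into vertices outside $D$, and all non-singleton faces outside $D$.

\begin{lem} \label{lem:inherit}
Tightness is preserved by (a) shrinking the state-spaces, (b) passing to an
induced subgraph, and (c) passing from $\G$ to $\G^D$.
\end{lem}

\begin{proof}
(a) Let $p > 0$ have signed kernels $k_v$ over non-empty sets
$\X'_v \subseteq \X_v$.  Choose maps $\phi_v : \X_v \to \X'_v$ that fix
$\X'_v$ pointwise, and positive functions $\rho_v$ on $\X_v$ that sum to one
on each fibre of $\phi_v$.  Evaluating each $k_v$ at $\phi(x)$ and multiplying
it by $\rho_v(x_v)$ gives a signed representation of the strictly positive
distribution $p(\phi(x)) \prod_v \rho_v(x_v)$, which is therefore in $\M(\G)$.
Let each $\rho_v$ tend to the indicator of $\X'_v$, and apply closedness and
Remark \ref{rmk:restrict}.

(b) Apply (a), leaving a single state at each vertex to be deleted.

(c) Let $p > 0$ have a signed representation in $\G^D$, and write $p = qm$ as
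in (\ref{eqn:fact}), with $q$ the factor for $D$.  Vertices outside $D$ have
no parents or siblings in $\G^D$, so $m$ is the product of their marginal
distributions.  Hence $m > 0$ and $q > 0$.  Since $\G$ is tight and contains
$\G^D$, there is an ordinary representation of $p$ in $\G$, with corresponding
factorization $p = q'm'$.  Now exchange the factors.  We have
$q'm \in \M(\G^D)$, while $qm'$ is non-negative and has a signed
representation in $\G$.  Both sum to one, and their product is $p^2$, so
\[
\sum_x \Big( \sqrt{q'm} - \sqrt{qm'} \Big)^2 = 1 + 1 - 2 \sum_x p = 0.
\]
Therefore $p = q'm \in \M(\G^D)$.
\end{proof}

\section{mDAGs without inequality constraints} \label{sec:main}

\subsection{Two properties of tight graphs}

Throughout this subsection $\G$ is tight and every $\X_v$ is $\{0,1\}$, with
states added modulo 2.  Write $\chi_A(x) = \prod_{v \in A} (-1)^{x_v}$.

\begin{lem} \label{lem:parity}
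Suppose that $V = D \cup \pa(D)$ for a district $D$.  Then $\G[S]$ is
connected whenever $V \setminus \pa(D) \subseteq S \subseteq V$.
\end{lem}

\begin{proof}
The set $S$ is non-empty, as it contains every childless vertex.  Let $\mu_v$
be strictly positive distributions on $\{0,1\}$, uniform for $v \in S$, and
let $0 < t < 1$.  We first show that $\M(\G)$ contains
\begin{equation} \label{eqn:parity}
p(x) = \big(1 + t \chi_S(x)\big) \prod_{v \in V} \mu_v(x_v).
\end{equation}
The function $t \chi_S \chi_D \prod_{v \in D} \mu_v$ is a product of functions
of single coordinates.  It does not depend on $x_v$ for $v \notin \pa(D)$,
because such a vertex lies in $D \cap S$.  It can therefore be written as
$\prod_{v \in D} g_v(x_{\pa(v)})$.  Put an independent uniform sign on each
bidirected edge in $D$, and let $\sigma_v$ be the product of the signs on the
edges at $v$.  Take $k_v = \mu_v$ for $v \notin D$, and
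\[
k_v = \mu_v(x_v) + \sigma_v \, (-1)^{x_v} g_v(x_{\pa(v)})
\qquad \text{for } v \in D.
\]
For $A \subseteq D$, the mean of $\prod_{v \in A} \sigma_v$ is $1$ if $A$ is
$\emptyset$ or $D$.  Otherwise it is $0$, since some bidirected edge has
exactly one end in $A$.  Thus
$q_D = \prod_{v \in D} \mu_v + \chi_D \prod_{v \in D} g_v
= (1 + t\chi_S) \prod_{v \in D} \mu_v$, and we have a signed representation of
(\ref{eqn:parity}).  By tightness, $p \in \M(\G)$.

Now let $t \to 1$, and let $\mu_v$ tend to a point mass for each $v \notin S$.
By closedness and Remark \ref{rmk:restrict}, the uniform distribution on
$\{x_S : \chi_S = 1\}$ is in $\M(\G[S])$.  If $S$ could be split into
non-empty parts $S_1, S_2$ with no edge between them, then $X_{S_1}$ and
$X_{S_2}$ would be independent.  But $\chi_{S_1}(X)$ and $\chi_{S_2}(X)$ are
equal and not constant.
\end{proof}

Similar cancellations along bidirected edges are used by \citet{evans18,
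evans21}, and the last step is a simple case of e-separation \citep{evans12}.

\begin{cor} \label{cor:collider}
If $u, w \in \pa(v) \cup \sib(v)$ are distinct and not adjacent, then $v$ is a
parent of neither.
\end{cor}

\begin{proof}
Suppose that $v \to w$, so that $v \lrarr w$ by acyclicity.  In the tight
graph $\G[\{u,v,w\}]$, the district $D$ of $v$ satisfies
$D \cup \pa(D) = \{u,v,w\}$ and $v \in \pa(D)$.  Lemma \ref{lem:parity} with
$S = \{u,w\}$ now says that $u$ and $w$ are adjacent, a contradiction.
\end{proof}

\begin{lem} \label{lem:bell}
If $b$ and $c$ are adjacent and both childless, then $N(b) \subseteq N(c)$ or
$N(c) \subseteq N(b)$.
\end{lem}

\begin{proof}
Suppose instead that $a \in N(b) \setminus N(c)$ and
$d \in N(c) \setminus N(b)$.  By Lemma \ref{lem:inherit} we may assume that
$V = \{a,b,c,d\}$, and by symmetry that $d$ is not a parent of $a$.  Note that
$b \lrarr c$.

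Let $X_a$ and $X_d$ be independent uniform bits.  The kernel of $b$ may use
$x_a$: either $a \to b$, or $a \lrarr b$ and we can set $X_a = U_{ab}$.
Similarly the kernel of $c$ may use $x_d$.  Let $U_{bc} = (R,Y)$ be a pair of
independent uniform bits, and for $0 < t < 1$ take
\[
k_b = \tfrac12 + t \, (-1)^{x_b + R} \, \one\{Y = x_a\},
\qquad
k_c = \one\{x_c = R + Y x_d\}.
\]
This is a signed representation of
$\frac{1}{16}\big(1 + t(-1)^{x_b + x_c + x_a x_d}\big)$.  Letting $t \to 1$,
we find that $\M(\G)$ contains a distribution under which
\begin{equation} \label{eqn:pr}
(X_a, X_d) \text{ is uniform} \qquad \text{and} \qquad X_b + X_c = X_a X_d.
\end{equation}

Take an ordinary representation of this distribution.  Absorb all the
randomness private to $b$ or $c$ into $U_{bc}$ and, if $c \lrarr d$, that
private to $d$ into $U_{cd}$.  For the rest of the proof, condition on a value
of $U_{bc}$ that has positive probability.  Since $b$ and $c$ are childless,
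(\ref{eqn:pr}) remains true.

We claim that $X_c$ is now a function of $X_d$.  This is immediate unless
$c \lrarr d$.  In that case $X_c$ is a function of $U_{cd}$.  Indeed, its only
other possible argument is $X_d$; and if $d \to c$, then
$a \notin \pa(d) \cup \sib(d)$ by Corollary \ref{cor:collider}, so $X_d$ is
itself a function of $U_{cd}$.  Neither $a$ nor $b$ is a descendant of $c$ or
$d$, so $X_c$ is independent of $(X_a, X_b)$.  As $X_c = X_b$ whenever
$X_a = 0$, it must be constant.  This proves the claim.

By (\ref{eqn:pr}), then, $X_b = (X_a + \alpha) X_d + \beta$ for some constants
$\alpha, \beta$.  So $X_b$ and $X_d$ are dependent, both marginally and given
$X_a$.  On the other hand, the distribution of $(X_a, X_b, X_d)$ lies in
$\M(\G[\{a,b,d\}])$.  Let $D$ be the district of $b$ in this graph.  If
$d \notin D \cup \pa(D)$, then (\ref{eqn:fact}) shows that $X_b$ and $X_d$ are
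independent given $X_a$.  Otherwise $b, d \in \pa(a) \cup \sib(a)$, so by
Corollary \ref{cor:collider} neither $b$ nor $d$ has a parent.  They share no
latent variable, so $X_b$ and $X_d$ are independent.  Both cases give a
contradiction.
\end{proof}

\subsection{Removing bidirected edges}

We return to general state-spaces, with $n_v \geq 2$ for every $v$.

\begin{prop} \label{prop:vertex}
If $\G$ is tight, then every district $D$ contains a vertex $w$ such that
\begin{equation} \label{eqn:vertex}
w \notin \pa(D) \qquad \text{and} \qquad
D \cup \pa(D) = \{w\} \cup \pa(w) \cup \sib(w).
\end{equation}
\end{prop}

\begin{proof}
By Lemma \ref{lem:inherit} we may take the variables to be binary and replace
$\G$ by $\G^D[D \cup \pa(D)]$.  This does not change the parents or siblings
of any vertex in $D$.  The childless vertices are now exactly those outside
$\pa(D)$, so we need a childless $w$ with $N(w) = V$.

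Choose a childless $w$ for which $|N(w)|$ is largest, and let
$S = V \setminus (N(w) \cap \pa(D))$.  Every $z \in S \cap N(w)$ is childless,
so $N(z) \subseteq N(w)$ by Lemma \ref{lem:bell} and the choice of $w$.  Thus
no edge joins $S \cap N(w)$, which contains $w$, to
$S \setminus N(w) = V \setminus N(w)$.  But $\G[S]$ is connected by Lemma
\ref{lem:parity}, so $V \setminus N(w)$ is empty.
\end{proof}

This adapts the usual proof that a connected graph with no induced path or
cycle on four vertices has a vertex adjacent to all the others, a result of
\citet{wolk65}.

\begin{prop} \label{prop:orient}
Let $\G$ be tight, and let $w \in D$ satisfy (\ref{eqn:vertex}).  Form $\G'$
by making every sibling of $w$ a parent of $w$, and deleting the non-singleton
faces that contain $w$.  Then $\G'$ is an mDAG and $\M(\G') = \M(\G)$.
\end{prop}

\begin{proof}
Parents and siblings refer to $\G$ throughout.  Put $A = \sib(w)$,
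$P = A \cup \pa(w)$ and $C = D \setminus \{w\}$.  A directed cycle in $\G'$
would give a directed path in $\G$ from $w$ to $A \subseteq D$.  Since
$w \notin \pa(D)$, this path leaves $D$, and later returns from some
$y \in \pa(D) \setminus D$.  Then $y \to w$ by (\ref{eqn:vertex}), which gives
a cycle in $\G$.  So $\G'$ is an mDAG.  Its model consists of the
distributions
\begin{equation} \label{eqn:new}
p(x) = q_{V \setminus D}(x) \, q_C(x) \, k(x_w \mid x_P),
\end{equation}
where $k$ is any kernel, and the other two factors come from any latent
variables and kernels $(k_v)_{v \neq w}$ for $\G$.  (A latent variable on a
face $B \ni w$ can be moved to $B \setminus \{w\}$.)

For any representation in $\G$, (\ref{eqn:vertex}) shows that $q_D$ depends
only on $(x_w, x_P)$ and that $\sum_{x_w} q_D = q_C$.  Hence
$q_D = q_C \, k(x_w \mid x_P)$ for some kernel $k$, and
$\M(\G) \subseteq \M(\G')$.

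Conversely, let $p$ be as in (\ref{eqn:new}).  Since $\M(\G)$ is closed we may
assume that all the kernels are strictly positive, and since $\G$ is tight it
is then enough to find a signed representation of $p$ in $\G$.  Define
\[
h(x_w, x_P) = \Big( k(x_w \mid x_P) - \frac{1}{n_w} \Big)
\frac{q_C(x)}{q_{C \setminus A}(x)}.
\]
The ratio depends only on $x_P$, so $h$ sums to zero over $x_w$.  For each
$u \in A$, add to the face $\{u,w\}$ a new independent latent variable $Y_u$,
uniform on $\X_u \cup \{*\}$, and replace $k_u$ by
\[
\tilde k_u =
\begin{cases}
\one\{x_u = Y_u\} & \text{if } Y_u \neq *,\\
(n_u + 1) k_u - 1 & \text{if } Y_u = *.
\end{cases}
\]
This sums to one over $x_u$, and its average over $Y_u$ is $k_u$.  Give $w$
the signed kernel
\[
\tilde k_w = \frac{1}{n_w}
+ h(x_w, Y_A, x_{P \setminus A}) \prod_{u \in A} (n_u + 1),
\]
where $Y_A$ takes the place of $x_A$, and the second term is read as zero if
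any $Y_u$ equals $*$.  This is allowed in $\G$ because
$P \setminus A \subseteq \pa(w)$.  Leave the other kernels unchanged.

In the new factor for $D$, the first term of $\tilde k_w$ contributes
$q_C / n_w$.  The second contributes only on the event $Y_A = x_A$, which has
probability $\prod_{u \in A} (n_u + 1)^{-1}$ and on which $\tilde k_u = 1$ for
all $u \in A$.  The new factor is therefore
\[
\frac{q_C}{n_w} + h \, q_{C \setminus A} = q_C \, k(x_w \mid x_P),
\]
and we have a signed representation of (\ref{eqn:new}).
\end{proof}

The use of a latent variable that either dictates an outcome or takes a spare
value carrying the negative weight is modelled on \citet{alsafi13}.

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (iii).  Vertices with a single state can be deleted, and restored at
the end as isolated vertices, so suppose that every $n_v \geq 2$.  We use
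induction on the number of bidirected edges.  If there are none, then $\G$ is
a DAG.  Otherwise, take a district $D$ with at least two vertices.  By Lemma
\ref{lem:tight} the graph $\G$ is tight, so Propositions \ref{prop:vertex} and
\ref{prop:orient} give an mDAG $\G'$ with fewer bidirected edges and
$\M(\G') = \M(\G)$.  Condition (iii) concerns only the model, so it holds for
$\G'$, and the induction hypothesis gives (i).
\end{proof}

\begin{exm}
Graphs with nested constraints need no separate treatment.  Take
$a \to b \to c \to d$ with $b \lrarr d$.  For the district $D = \{b,d\}$, the
set $D \cup \pa(D)$ contains all four vertices.  However, $c$ is not a parent
or sibling of $b$, and $a$ is not a parent or sibling of $d$.  So no vertex
satisfies (\ref{eqn:vertex}), and the model has a non-trivial inequality
constraint.
\end{exm}

\section{Dependence on the state-space} \label{sec:states}

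The proof obtains $\mathcal{H}$ by keeping the directed edges of $\G$ and
orienting the bidirected ones, and the choices it makes depend only on the
graphical condition (\ref{eqn:vertex}).  One DAG therefore serves for all the
state-spaces, with every $n_v \geq 2$, on which (iii) holds.

That the orientation can be completed does not in turn imply (iii).  It can be
completed for three vertices whose maximal faces are the three pairs, yet this
model has inequality constraints \citep{fritz12}.  In particular, we do not
settle the conjecture of \citet{ansanelli25} that a graph with no inequalities
for binary variables has none for any finite state-space.  Like the original
theorem, our argument does not cover infinite state-spaces.

\end{document}
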